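# Deciding the Competitive Ratio of the Online Removable Knapsack Problem with a Given Set of Sizes Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the online removable knapsack problem for unweighted items, a player tries to fill a knapsack with items that arrive one at a time, and may discard packed items for good. Fujiwara, Hanji, and Yamamoto found the optimal deterministic competitive ratio for capacity \(N\) and sizes \(1,\dots,N\). We consider an arbitrary set \(S\) of integer sizes known to the player, with \(N\) and \(S\) written in binary. For every fixed rational \(c\) with \(1<c\le 1.01\), we prove that deciding whether a deterministic \(c\)-competitive algorithm exists is PSPACE-complete. Moreover, unless P = PSPACE, no deterministic polynomial-time online algorithm is optimal for all \(N\) and \(S\). On the positive side, we give a formula for the optimal ratio whenever it exceeds \(\sqrt2\), and a polynomial-time approximation scheme for it in general.

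**key words:** online algorithm, knapsack problem, competitive analysis, PSPACE-completeness.

## 1. Introduction

The online removable knapsack problem is due to Iwama and Taketomi [1]. Items arrive in sequence. After each arrival, the player keeps a subset of the packed items and the new item that respects the capacity. Everything else is lost. The items are called *unweighted* if the value of each is its size. We deal only with unweighted items and deterministic algorithms.

Let the capacity be a positive integer \(N\), and suppose the player knows that all sizes belong to a set \(S\subseteq\{1,\dots,N\}\). For an input \(\sigma\), write \(ALG(\sigma)\) for the total size finally held by an algorithm \(ALG\), and \(OPT(\sigma)\) for the offline optimum. The competitive ratios of the algorithm and of the problem are
\[
R_{ALG}=\sup_\sigma\frac{OPT(\sigma)}{ALG(\sigma)},\qquad R(N,S)=\inf_{ALG}R_{ALG}.
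\]
With unrestricted real sizes, the optimal ratio is \(1/\Phi\), where \(\Phi=(\sqrt5-1)/2\) [1]. Fujiwara, Hanji, and Yamamoto showed how much is gained by tuning the algorithm to integer sizes.

**Theorem 1** ([2]). *For every positive integer \(N\),*
\[
R(N,\{1,\dots,N\})=\max\left\{\frac{N}{\lceil N\Phi\rceil+1},\ \min\left\{\frac{N}{\lceil N\Phi\rceil},\frac{\lceil N\Phi\rceil}{N-\lceil N\Phi\rceil+1}\right\}\right\}.
\]

They also observed that simply rounding the parameters of the algorithm of [1] is not optimal, and concluded that discretized problems need their own analysis. This raises a general question. Given a finite set of sizes, how hard is it to find the optimal ratio, and to play optimally?

### 1.1 Our Contribution

Our main theorem says that both tasks are PSPACE-hard. Numbers are encoded in binary. A *polynomial-time online algorithm* receives \((N,S)\) and handles the \(k\)th item in time polynomial in \(k\) and the length of \((N,S)\).

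**Theorem 2.** *Fix a rational number \(c\) with \(1<c\le1.01\).*

*(a) Given \((N,S)\), it is PSPACE-complete to decide whether \(R(N,S)\le c\).*

*(b) Unless P = PSPACE, no polynomial-time online algorithm is \(c\)-competitive for every \((N,S)\) with \(R(N,S)\le c\).*

In our instances fewer than \(c/(c-1)\) items fit together, so the offline problem is solvable in polynomial time. The hardness comes entirely from playing online. By (a), unless NP = PSPACE, neither upper nor lower bounds on \(R(N,S)\) always have short, efficiently checkable certificates.

The next theorem explains why a simple answer exists in the case of [2]. For \(y\in S\) with \(y>N/2\), let \(S_y=\{s\in S: s>N-y\}\) be the set of sizes that do not fit with \(y\), and let \(\mu(y)=\min S_y\). Let \(V(y)\) be the largest total size, not exceeding \(N\), of two or three items with sizes in \(S_y\), repetitions allowed. Put
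\[
\Gamma(N,S)=\max_{y\in S,\ y>N/2}\ \min\left\{\frac{y}{\mu(y)},\frac{V(y)}{y}\right\}.
\]
Maxima over the empty set are zero.

**Theorem 3.** *For every \((N,S)\),*
\[
\Gamma(N,S)\le R(N,S)\le\max\{\Gamma(N,S),\sqrt2\}.
\]
*In particular, for rational \(c\ge\sqrt2\), whether \(R(N,S)\le c\) can be decided in polynomial time.*

For \(S=\{1,\dots,N\}\) and \(N\ge17\), the choice \(y=\lceil 2N/3\rceil\) gives \(\Gamma>\sqrt2\). Hence \(R=\max_y\min\{y/(N-y+1),N/y\}\), which is another form of Theorem 1 for these \(N\).

Finally, the hardness disappears if we accept any fixed relative error.

**Theorem 4.** *Fix \(\eta>0\). Given \((N,S)\), one can compute in polynomial time a number \(c\) with \(R(N,S)\le c\le(1+\eta)R(N,S)\), together with a \(c\)-competitive algorithm that takes polynomial time per item.*

Section 3 turns a quantified Boolean formula into a set of sizes. Theorem 2 then follows from a lower bound for false formulas (Lemma 4) and an upper bound for true formulas (Lemma 5). Theorems 3 and 4 are proved in Section 6.

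### 1.2 Related Works

Besides [2], restricted sizes were studied by Gourvès and Pagourtzis [3] and by Fotakis et al. [4], who assume an upper bound on the sizes. For randomized algorithms see [5], [6], and for advice see [7].

Deciding whether an online guarantee is achievable is known to be PSPACE-complete for several graph problems. These include the Canadian traveller problem [8], online coloring [9], [10], and online vertex subset games [11]. Like these works, we reduce from quantified formulas. There, however, a given graph limits what the adversary can present. Here the adversary may give any sizes from \(S\), in any order and multiplicity, starting from an empty knapsack. Much of our proof is needed to handle this freedom. For a different model, with known items and an unknown capacity, Disser et al. [12] proved coNP-hardness of deciding whether a given guarantee is achievable.

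Approximation schemes for optimal competitive ratios were introduced for scheduling by Günther et al. [13]. Chen, Ye, and Zhang [14] gave such a scheme for makespan scheduling, and asked whether finding an exactly optimal online algorithm is hard. Theorems 2 and 4 show that, for our problem, approximation is easy and exact optimality is hard.

## 2. Preliminaries

### 2.1 Problem Statement

An input is a finite sequence of items with sizes in \(S\). We write \(|u|\) for the size of an item and \(|Q|\) for the total size of a set of items. A set may contain several items of the same size. It *fits* if \(|Q|\le N\). When \(u\) arrives, the algorithm replaces its knapsack \(B\) by a fitting subset of \(B\cup\{u\}\).

### 2.2 Evaluation of Algorithms

Since the input may stop at any time, an algorithm is \(c\)-competitive exactly when it always has \(c|B|\ge|Q|\) for every fitting set \(Q\) of items seen so far. Only finitely many ratios can occur, so the infimum defining \(R(N,S)\) is attained.

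For a target ratio \(c\), we say that an algorithm *finishes* if it takes a knapsack of size in \([N/c,N]\) and discards all later items. It then meets the target forever. The following treatment of small items is standard; see [1], [4].

**Lemma 1.** *Let \(S'\subseteq S\), and suppose that every size in \(S\setminus S'\) is at most \(N(1-1/c)\). Then a \(c\)-competitive algorithm for \(S'\) yields one for \(S\).*

*Proof.* Call an item small if its size is not in \(S'\). Simulate the given algorithm on the other items, and also keep all small items. As long as this is possible, small items of total size \(t\) add \(t\) to the knapsack and at most \(t\) to the optimum. When it first becomes impossible, discard small items one at a time until the rest fits. The remaining size exceeds \(N/c\), so we finish. ∎

**Lemma 2.** *For every fixed rational \(c>1\), deciding whether \(R(N,S)\le c\) is in PSPACE.*

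*Proof.* By Lemma 1 we may delete all sizes up to \(N(1-1/c)\). Then at most \(k=\lfloor c/(c-1)\rfloor\) items fit together. Copies of a size beyond the \(k\)th do not change the optimum, and an algorithm may ignore them. It therefore suffices to consider inputs with at most \(k\) copies of each size. This is a game with at most \(k|S|\) rounds, and depth-first search solves it in polynomial space. ∎

## 3. The Size Set of a Formula

Throughout Sections 3–5, fix a rational \(c\in(1,1.01]\) and put \(M=c/(c-1)\ge101\). We use capacity \(M\) and rational sizes, and scale to integers at the end. Define the *slack* of a set and the *deficit* of a knapsack by
\[
\Delta(Q)=M-|Q|,\qquad d(B)=M-1-|B|.
\]
Since \(M/c=M-1\),
\[
c|B|\ge|Q|\iff c\,d(B)\le\Delta(Q).\tag{1}
\]

Let \(\Psi\) be a prenex quantified Boolean formula whose variables are quantified in the order \(v_1,\dots,v_n\). Its matrix is in conjunctive normal form, with three distinct variables per clause. Deciding whether such a formula is true is PSPACE-complete [15].

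The idea is as follows. The algorithm will hold a large *frame*, two *registers*, and a *pin*, of total size just below \(M-1\). The registers encode a state. Each state has a *token*, which the adversary can give in that state without letting the algorithm finish. Discarded tokens thus record the visited states. A *key* nearly fills the capacity when combined with prescribed tokens and some registers. By (1), keys force the algorithm to change state, and they defeat it if the record falsifies a clause. A *guard* prevents the algorithm from dropping the pin.

### 3.1 Nominal Sizes

Each size will be a small perturbation of a *nominal size* that depends only on \(c\) and the kind of the item. Pins and tokens are called *light*. Registers are *odd* or *even*. A key has a *type* \((p,q)\in\{(1,1),(2,1),(1,2)\}\), with which we associate the number
\[
m=29-3(p+2q)\in\{20,17,14\}.
\]
Choose an odd integer \(K\) with \(|M-2-3K|\le3\), and put \(\rho=(M-2)/K\). Then \(K\ge33\) and \(|\rho-3|\le1/11\). Table 1 gives the nominal sizes in terms of two numbers \(x_1,x_2\), along with auxiliary *weights*.

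**Table 1.** Nominal sizes and weights.

| Kind | Nominal size | Weight |
|---|---|---|
| light item | \(1\) | \(1\) |
| odd register | \(x_1\) | \(\rho\) |
| even register | \(x_2\) | \(2\rho\) |
| frame | \(M-2-x_1-x_2\) | \((K-3)\rho\) |
| key of type \((p,q)\) | \(M-m-px_1-qx_2\) | \((K-9)\rho\) |
| guard | \(M-1\) | not used |

A *frame set* consists of a frame, one register of each parity, and two light items. A *key set* consists of a key of type \((p,q)\), \(p\) odd registers, \(q\) even registers, and \(m\) light items.

**Lemma 3.** *There are rationals \(x_1,x_2>2\) with the following properties.*

*(a) Frames and keys have nominal size greater than \(M/2\).*

*(b) For some \(\lambda<1\) with \(\lambda(K+1)\rho>M\), the quotient of nominal size by weight lies in \((\lambda,c\lambda)\) for every kind other than the guard.*

*(c) A set of nominal size \(M\) without a guard is a frame set, a key set, or a set of \(M\) light items.*

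*(d) Take a frame, one register of each parity, a light item, and one further register, key, or light item. A subset of these five items with nominal size in \((M-2,M]\) consists of the frame, one register of each parity, and one or two light items.*

*Proof.* First let \((x_1,x_2)=(\rho,2\rho)\). Frames and keys have nominal size at least \(M-30\), which gives (a).

For (b), nominal size and weight differ only for keys, and there by \((9-p-2q)(\rho-3)\). Since \((K-9)\rho\ge\frac8{11}(M-2)\), the quotients all lie in \([1,1+\xi]\) or all lie in \([1-\xi,1]\), where \(\xi=\frac{3}{4(M-2)}\). We have \(1+\xi<1/(1-\xi)<c\), and
\[
(1-\xi)(K+1)\rho=M-\tfrac{11}{4}+(1-\xi)\rho>M.
\]
So we may take \(\lambda\) slightly below the least quotient.

For (d), a subset without the frame has nominal size at most \(M-13\), and a frame with a key exceeds \(M\). Consider a subset with the frame and no key. Unless it has exactly one register of each parity, its registers total at most \(2\rho\) or at least \(4\rho\). Its nominal size is then at most \(M-\rho\) or at least \(M-2+\rho\). With one register of each parity and no light item, its nominal size is exactly \(M-2\), whatever \(x_1,x_2\) are.

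Thus (a), (b), and (d) hold in a neighborhood of \((\rho,2\rho)\). For (c), only finitely many combinations of kinds have at most \(M\) items, and the nominal size of each is an affine function of \((x_1,x_2)\). Choose a rational point of the neighborhood at which none of the nonconstant functions equals \(M\). A set of nominal size \(M\) has at most one frame or key by (a), and its registers must cancel the terms in \(x_1,x_2\). This determines the number of light items and gives (c). ∎

### 3.2 Actual Sizes

Each actual size will be within \(\varepsilon\) of the nominal one. Choose the rational \(\varepsilon\in(0,1)\), depending only on \(c\), so small that Lemma 3(a) and (b) hold for the actual sizes, and also:

- **(E1)** If the nominal size of a set is not \(M\), its actual size lies on the same side of \(M\), at distance more than \(\varepsilon\).
- **(E2)** A set of nominal size at most \(M-2\) has actual size less than \((M-1-\varepsilon)/c\).

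This is possible because the nominal sizes of sets form a discrete set, and \((M-1)/c=M-2+1/M\).

Let \(\Lambda\) be \(10^4\) times the denominator of \(c\), so that \(c-1\ge10^4/\Lambda\). Put
\[
f=4n+1,\qquad r_i=\varepsilon\Lambda^{-i},\qquad t_i=r_i+r_{i+1},\qquad \delta=r_{f+2}.
\]
The sizes other than keys are:

- *register* \(i\), for \(1\le i\le f+1\): \(x_1-r_i\) if \(i\) is odd, and \(x_2-r_i\) if \(i\) is even;
- *token* \(i\), for \(1\le i\le f\): \(1+t_i\);
- the *pin*: \(1+2\delta\);
- the *frame*: \(M-2-x_1-x_2-\delta\);
- the *guard*: \(M-1-2\delta\).

A guard and a pin have total size \(M\), and a guard fits with no other item. The *excess* of a light item is its size minus one. We write \(e(A)\) for the total excess of a set \(A\) of light items.

A *rule* consists of a type \((p,q)\), a set \(W\) of \(m\) tokens, and a number \(\theta\ge0\). Its *level* is the largest index of a token in \(W\). Each rule has a key of its type, with size
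\[
M-m-px_1-qx_2-e(W)-\theta-5\delta.
\]

Variable \(v_j\) owns the four indices starting at \(s_j=4j-3\). The index \(s_j+1+2b\) stands for the value \(v_j=b\in\{0,1\}\). The *choice indices* are \(s_j+1\) for all \(j\), and \(s_j\) for existential \(v_j\). The other indices below \(f\) are *plain*. We create the following rules.

- **For each plain index \(s\):** the type is \((1,1)\), \(W\) consists of copies of token \(s\), and \(\theta=(c-1)t_s\).
- **For each choice index \(s\):** the type calls for one register with the parity of \(s\) and two of the other parity, \(W\) consists of copies of token \(s\), and \(\theta=cr_s-r_{s+2}\).
- **For each clause:** the type is \((1,1)\) and \(\theta=0\). The set \(W\) contains eight copies of token \(f\). For each variable \(v_j\) of the clause, it also contains two copies each of tokens \(s_j\) and \(s_j+1+2b\), where \(b\) is the value that falsifies the literal.

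Every rule of level \(s\) has at least eight copies of token \(s\), and has \(\theta\le2t_s\). If \(s<f\), it also has \(\theta\ge ct_{s+1}\).

For a frame with registers \(i,j\) of opposite parities, put \(D_{ij}=r_i+r_j+\delta\). Adding one light item of excess \(e\), or two of excesses \(e,e'\), gives respectively
\[
d=D_{ij}-e,\qquad \Delta=D_{ij}-e-e'.\tag{2}
\]
A key set with light items \(A\) and multiset of register indices \(J\) has
\[
\Delta=e(W)-e(A)+\sum_{j\in J}r_j+\theta+5\delta.\tag{3}
\]
An algorithm is in *state* \(i\) if it holds exactly a frame, registers \(i\) and \(i+1\), and one light item.

## 4. Lower Bound

**Lemma 4.** *Every \(c\)-competitive algorithm for the sizes of Section 3 defines a winning strategy for the existential player of \(\Psi\). If \(v_1\) is existential, its value under this strategy can be read from the knapsack after a fixed input of 27 items. In particular, if \(\Psi\) is false, no algorithm is \(c\)-competitive.*

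*Proof.* Let \(ALG\) be \(c\)-competitive. Call a knapsack *regular* if it consists of a frame, one register of each parity, and a pin.

(I) *The knapsack stays regular.* First give a frame, registers 1 and 2, and a pin. From now on \(OPT>M-1-\varepsilon\). By (E1) and (E2), the nominal size of the knapsack must lie in \((M-2,M]\). By Lemma 3(d), the knapsack is regular after these four items, and remains so whenever we give a register or a key.

It also remains regular if we give token \(i\) in state \(i\). Keeping both light items would give slack \(-\delta\), by (2). Replacing the pin by the token would give deficit \(\delta\). We could then give a guard, making \(OPT=M\) while \(ALG\) cannot reach \(M-1\).

When \(ALG\) is in state \(s<f\), we *activate* \(s\) by giving the key for index \(s\) and 20 copies of token \(s\). This leaves the state unchanged. Suppose that \(ALG\) subsequently holds registers \(k,k'\). Its deficit is \(r_k+r_{k'}-\delta\), so (1) and (3) with \(A=W\) give
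\[
c(r_k+r_{k'})\le\theta+\sum_{j\in J}r_j+7\delta\tag{4}
\]
for every multiset \(J\) of given registers that matches the type of the rule.

(II) *From a plain state \(s\), we can force state \(s+1\) or state \(s+3\), as we choose.* Activate \(s\). Then:

- **(P1)** If a register of index at least \(s+2\) has been given, \(ALG\) is not in state \(s\). Otherwise (4) would imply \(r_{s+1}\le r_{s+3}+7\delta\).
- **(P2)** If register \(s+4\) has been given, \(ALG\) does not hold register \(s\). Otherwise (4) would imply \(r_s\le cr_{s+1}+r_{s+4}+7\delta\).

Thus giving register \(s+2\) forces state \(s+1\). Giving register \(s+3\) and then register \(s+4\) forces state \(s+3\).

(III) *From a choice state \(s\), we can force one of the states \(s+1\) and \(s+3\).* Activate \(s\) and give register \(s+3\) twice.

If \(ALG\) is still in state \(s\), give register \(s+2\). Staying would violate (4) for \(J=\{s+2,s+3,s+3\}\), because \(cr_{s+1}>2r_{s+3}+7\delta\). So \(ALG\) enters state \(s+1\).

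Otherwise \(ALG\) holds registers \(s\) and \(s+3\), and we give register \(s+4\). Keeping register \(s\) would violate (4) for \(J=\{s+4,s+3,s+3\}\), because \(r_{s+2}>r_{s+4}+2r_{s+3}+7\delta\). So \(ALG\) enters state \(s+3\).

(IV) *Playing the formula.* Suppose that \(ALG\) is in state \(s=s_j\). If \(v_j\) is universal, use (II) to reach state \(s+1+2v_j\), for the value chosen by the universal player. If \(v_j\) is existential, use (III), and define \(v_j\) so that the resulting state is \(s+1+2v_j\).

From state \(s+3\), which is plain, (II) leads to state \(s+4\). From state \(s+1\), (III) leads to state \(s+2\) or \(s+4\), and register \(s+4\) is given on the way. State \(s+2\) is impossible, since activating it would contradict (P1). So we always reach state \(s+4\), and after the last variable we reach state \(f\).

Suppose that the resulting assignment falsifies a clause. Give the key of that clause and eight copies of token \(f\). The other tokens of its rule were given during activations. With \(J=\{f,f+1\}\) we obtain a fitting key set of slack \(t_f+5\delta<c(t_f-\delta)\), contradicting (1). Hence the existential player always wins.

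An existential \(v_1\) is determined after the first four items, the 21 items that activate state 1, and two copies of register 4. ∎

## 5. Upper Bound

**Lemma 5.** *If \(\Psi\) is true, there is a \(c\)-competitive algorithm for the sizes of Section 3.*

The algorithm must handle all inputs, including those that omit the frame or the pin, or combine keys with unintended tokens. We first examine the sets of nominal size \(M\).

### 5.1 Frame Sets and Key Sets

**Lemma 6.** *Let \(i<j\) be register indices of opposite parities. If two excesses satisfy \(e\le e'<D_{ij}<e+e'\), then \(e'=t_i\) and \(j=i+1\).*

*Proof.* We have \(r_i/2<D_{ij}/2<e'<D_{ij}<2r_i\), and the only excess in this range is \(t_i\). Now \(t_i<D_{ij}\) means \(r_{i+1}<r_j+\delta\), which forces \(j=i+1\). ∎

Let \(Q\) be a key set whose rule has level \(s\), and let \(J\) be its multiset of register indices. Let \(a_i\) and \(w_i\) be the numbers of copies of token \(i\) in \(Q\) and in \(W\).

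For \(j\in J\), put \(j^*=j\) if \(j\ge s\). If \(j<s\), let \(j^*\) be whichever of \(s,s+1\) has the parity of \(j\). In the latter case,
\[
r_j-r_{j^*}=(t_j-t_{j+1})+\dots+(t_{j^*-2}-t_{j^*-1}).
\]
Adding these identities gives \(\sum_{j\in J}(r_j-r_{j^*})=\sum_{i\le s}h_it_i\). The integers \(h_i\) satisfy \(|h_i|\le3\), have partial sums at most 3, and have total sum zero. For type \((1,1)\) we even have \(|h_i|\le1\), since registers of opposite parities contribute opposite signs.

Put \(g_i=w_i+h_i-a_i\). Then (3) becomes
\[
\Delta(Q)=\sum_{i\le s}g_it_i-E+\theta+5\delta+\sum_{j\in J}r_{j^*},\tag{5}
\]
where \(E\) is the total excess of the light items of \(Q\) other than tokens \(1,\dots,s\). There are exactly \(\sum_{i\le s}g_i\) such items. Since \(w_s\ge8\), we also have
\[
\sum_{i\le\ell}a_i\le m-5-\sum_{i\le\ell}g_i\qquad\text{for all }\ell<s.\tag{6}
\]
Call \(Q\) *aligned* if \(g_i=0\) for all \(i<s\).

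**Lemma 7.** *Let \(Q\) be a key set.*

*(a) If \(Q\) is aligned, then \(\Delta(Q)\ge\theta+\sum_{j\in J}r_{j^*}>0\).*

*(b) Otherwise, the least index \(\ell\) with \(g_\ell\ne0\) satisfies \(|\Delta(Q)-g_\ell t_\ell|<t_\ell/2\).*

*(c) If \(\Delta(Q)<0\), then \(Q\) contains a light item of excess less than \(-\Delta(Q)\).*

*Proof.* (a) Here \(E\) is the excess of \(g_s\) items smaller than token \(s\), so \(E\le g_st_s\). Apply (5).

(b) We have \(\ell<s\), \(|g_i|\le23\), \(E\le20t_s\), \(\theta\le2t_s\), and \(5\delta+\sum r_{j^*}\le4t_s\). So the terms of (5) other than \(g_\ell t_\ell\) have total absolute value at most \(50t_{\ell+1}<t_\ell/2\).

(c) By (a) and (b), \(g_\ell\le-1\) and \(-\Delta(Q)>t_\ell/2\). Any light item other than tokens \(1,\dots,\ell\) has excess below \(t_\ell/2\), so we are done if \(Q\) contains one. If it does not, (6) gives \(g_\ell\le-5\). Then \(a_\ell=w_\ell+h_\ell-g_\ell\ge2\) and \(-\Delta(Q)>4t_\ell\), so token \(\ell\) has the required property. ∎

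### 5.2 The Algorithm

The algorithm has two phases. In both, it holds a smallest light item seen so far, if there is one. A guard ends either phase, as follows.

**Arrival of a guard.** If a pin has arrived, finish with the guard and a pin. Otherwise hold only the guard until a pin arrives, and then finish.

**Phase 1.** Define the *core* of the items seen so far by three steps:

1. Take a frame if one has arrived. Otherwise take the first key, if any.
2. Add as many even registers as possible, largest first, subject to total weight at most \(K\rho\).
3. Add odd registers in the same way.

The core can be maintained online. Let \(b\rho\) be the weight taken in step 1, and let \(n_2\) be the number of even registers seen. The number \(b\in\{0,K-9,K-3\}\) is even and never decreases. The weight after step 2 is \(\rho\min\{K-1,b+2n_2\}\), which never decreases either. Thus the room for each parity only shrinks, and a discarded register is never needed again. By Lemma 3(b), the core has size less than \(c\lambda K\rho<c(M-2)<M-1\).

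The algorithm holds the core and all light items as long as their total size is below \(M-1\). When an arrival makes this total at least \(M-1\), it finishes if the new core and some subset of the light items allow it. Otherwise it keeps the core and a smallest light item, and enters Phase 2.

**Lemma 8.** *Phase 2 begins in some state \(i\), with positive deficit. All light items seen so far, except possibly the one held, are copies of token \(i\).*

*Proof.* Add the light items to the core, largest first, until the size reaches \(M-1\). Call the result \(Q\). Let \(e\) be the excess of the last item added, which is the least excess in \(Q\). Since finishing is impossible, \(0<-\Delta(Q)<e<\varepsilon\). By (E1), \(Q\) has nominal size \(M\).

The set \(Q\) does not consist of \(M\) light items, since \(M-1\) of them already exceed size \(M-1\). By Lemma 7(c), it is not a key set. By Lemma 3(c), it is therefore a frame set, say with registers \(i<j\).

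The core with a largest light item has size below \(M-1\), so every excess seen is less than \(D_{ij}\). Any two of them sum to more than \(D_{ij}\), or the algorithm could finish. Apply Lemma 6 to the held light item and each of the others. ∎

**Phase 2.** The algorithm holds a frame, one register of each parity, and one light item. It handles arrivals as follows.

- A frame or key is discarded.
- A register replaces the held register of the same parity if its index is higher and is not *banned*. Otherwise it is discarded. If the size reaches \(M-1\), the algorithm finishes.
- For a light item, the algorithm finishes if it can do so with the frame, the registers, and one or both light items. Otherwise it keeps the smaller light item.

States are visited in increasing order, possibly with gaps. The state in which Phase 2 begins counts as visited.

To specify the bans, fix a winning strategy for the existential player. For universal \(v_j\), define \(v_j=0\) if state \(s_j+1\) is visited, and \(v_j=1\) otherwise. For existential \(v_j\), apply the strategy to \(v_1,\dots,v_{j-1}\). These earlier values are known once state \(s_j\) is reached. The resulting assignment satisfies every clause. Initially nothing is banned, and bans are permanent:

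- On entering state \(s_j\) with \(v_j\) existential, ban \(s_j+3\) if \(v_j=0\), and ban \(s_j+2\) if \(v_j=1\).
- On entering state \(s_j+1\), for any \(j\), ban \(s_j+3\).

Three invariants hold throughout Phase 2.

**(A)** *If states \(s_j\) and \(s_j+1+2b\) have both been visited, then \(v_j=b\).* Indeed, banning \(s_j+2\) prevents state \(s_j+1\), and banning \(s_j+3\) prevents state \(s_j+3\).

**(B)** *Every light item seen, except possibly the one held, is the token of a visited state.* This holds initially by Lemma 8. If a light item arrives and finishing is impossible, (2) and Lemma 6 show that the algorithm is in a state and discards the token of that state.

**(C)** *If a register seen has a higher index than the held register of the same parity, that index is banned.* This holds initially because the core takes the largest registers, and the replacement rule preserves it.

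### 5.3 Proof of Lemma 5

Let \(Q\) be a nonempty fitting set of items seen so far, and suppose that the algorithm has not finished. We show that \(c|B|\ge|Q|\).

(I) *The algorithm is in Phase 1.* By Lemma 3(a) and (b), the non-light items of \(Q\) include at most one frame or key, and have weight at most \(K\rho\). Without the odd registers, their weight is an even multiple of \(\rho\), and hence at most \(\rho\min\{K-1,b+2n_2\}\). It follows that the core weighs at least as much as the non-light part of \(Q\). The algorithm also holds all light items, so \(B\) weighs at least as much as \(Q\). Lemma 3(b) gives \(c|B|\ge|Q|\).

(II) *The algorithm holds a guard.* Here \(d(B)=2\delta\) and no pin has arrived. If \(Q\) contains a guard, then \(|Q|=|B|\). Otherwise, by (1), it suffices to show \(\Delta(Q)\ge5\delta\). By (E1) and Lemma 3(c), only frame sets and key sets need attention, since \(M\) light items do not fit.

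The numbers \(r_1,\dots,r_{f+1}\) and all the numbers \(\theta\) are integer multiples of \(10\delta\). For a key set, \(\Delta(Q)-5\delta\) is therefore such a multiple. For a frame set, so is \(\Delta(Q)-\delta=r_j+r_{j'}-t_i-t_{i'}\). This last number is nonzero: in units of \(\delta\), its positive and negative parts have base-\(\Lambda\) digit sums two and four. In both cases, \(\Delta(Q)\ge0\) implies \(\Delta(Q)\ge5\delta\).

(III) *The algorithm is in Phase 2.* Let it hold registers \(k<k'\). Then \(d(B)\le r_k+r_{k'}\le t_k\), and all visited states are at most \(k\). If the nominal size of \(Q\) is not \(M\), then \(\Delta(Q)>\varepsilon>ct_k\). Three cases remain.

(III-i) *\(Q\) is a frame set.* By (B), its larger light item has excess \(t_i\) for some \(i\le k\). Its other light item has excess at least \(2\delta\). Since \(Q\) fits, (2) shows that its registers \(j<j'\) satisfy \(r_j+r_{j'}>t_i\). Thus \(j<i\), and \(\Delta(Q)\ge r_{i-1}-2t_i\ge ct_k\).

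(III-ii) *\(Q\) is a key set that is not aligned.* Since \(Q\) fits, Lemma 7(b) gives \(g_\ell\ge1\) and \(\Delta(Q)>t_\ell/2\). By (6), at most \(m-6\) of its light items are tokens of index at most \(\ell\). By (B), at least \(m-1\) are tokens of index at most \(k\). Hence \(\ell<k\), and \(\Delta(Q)\ge ct_k\).

(III-iii) *\(Q\) is an aligned key set, for a rule of level \(s\).* By (6) and (B), \(Q\) contains at least four tokens of visited states with index at least \(s\). Thus \(s\le k\le f\). If \(s<k\), Lemma 7(a) gives \(\Delta(Q)\ge\theta\ge ct_{s+1}\ge ct_k\). So assume that \(s=k\). Then state \(s\) has been visited and token \(s\) has arrived.

The rule cannot belong to a clause. If it did, every token \(i<f\) of \(W\) would satisfy \(a_i=w_i+h_i\ge1\). Such a token is larger than token \(f\), so it is not the held light item. By (B), state \(i\) was visited. By (A), the assignment would then falsify the clause, which is impossible.

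So the rule belongs to the index \(s\). Registers \(s\) and \(s+1\) have arrived, and hence every \(j^*\) is the index of a register seen. We combine (C) with Lemma 7(a).

If \(s\) is plain, no banned index exceeds \(s+1\). Therefore
\[
\Delta(Q)\ge(c-1)t_s+r_s+r_{k'}\ge c(r_s+r_{k'}).
\]
If \(s\) is a choice index, exactly one banned index exceeds \(s+1\), and it is \(s+2\) or \(s+3\). If it is \(s+2\), then
\[
\Delta(Q)\ge(cr_s-r_{s+2})+r_{s+2}+2r_{k'}\ge c(r_s+r_{k'}).
\]
If it is \(s+3\), then
\[
\Delta(Q)\ge(cr_s-r_{s+2})+r_s\ge ct_s.
\]
In all cases \(\Delta(Q)\ge c\,d(B)\), and (1) completes the proof. ∎

### 5.4 Proof of Theorem 2

Multiply the capacity and the sizes by a common denominator. Since \(c\) is fixed, this gives integers of \(O(n)\) bits, and the instance \((N,S)\) is computable in polynomial time. By Lemmas 4 and 5, \(R(N,S)\le c\) if and only if \(\Psi\) is true. Together with Lemma 2, this proves (a).

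For (b), let \(\Psi_0\) be any closed quantified formula, and form
\[
\exists v_1\,\big[(v_1\wedge\Psi_0)\vee(\neg v_1\wedge\neg\Psi_0)\big].
\]
Rename the bound variables and move the quantifiers to the front, keeping \(v_1\) first. Bring the matrix into the required form using innermost existential variables. The resulting formula \(\Psi\) is true, so its instance has \(R(N,S)\le c\). Its only winning first move sets \(v_1\) to the truth value of \(\Psi_0\). By Lemma 4, running a \(c\)-competitive algorithm on 27 items reveals this value. If the algorithm takes polynomial time, then P = PSPACE. ∎

## 6. Large Ratios and Approximation

### 6.1 Proof of Theorem 3

(I) *Lower bound.* We extend the inputs used in [1], [2]. Suppose that an algorithm is \(c\)-competitive, where \(1\le c<\min\{y/\mu,V(y)/y\}\) and \(\mu=\mu(y)\). Let \(z_1\le\dots\le z_h\) be sizes that attain \(V(y)\). Give the input \((\mu,y,z_1,\dots,z_h)\).

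No other item of this input fits with \(y\). After two items the algorithm must hold \(y\), since \(c\mu<y\). Every \(z_i\) is at most \(N-z_1<y\). Also \(c-1<(N-y)/y<\mu/y\), so \(cz_i<\mu+z_i\). For \(i<h\) we have \(\mu\le z_i\le N/2\), so \(\mu\) and \(z_i\) fit together, and the algorithm cannot exchange \(y\) for \(z_i\). It therefore ends with size at most \(y<V(y)/c\), a contradiction.

(II) *Upper bound.* Scale the capacity to 1, and identify items with their sizes. Put \(c=\max\{\Gamma,\sqrt2\}\) and \(T=1/c\), so that \(2T^2\le1\). By Lemma 1, assume that all sizes exceed \(1-T\). Then no four items fit, and any three have total size greater than \(T\). An item of size at least \(2T-1\), together with any other item, also exceeds \(T\). Note that \(2T-1<1/2\).

Call \(y\) *safe* if \(y>1/2\) and \(V(y)\le cy\). Since \(c\ge\Gamma\), every unsafe \(y>1/2\) satisfies \(y\le c\mu(y)\). On each arrival, apply the first applicable step:

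1. If finishing is possible, finish.
2. If a safe item is held, keep it alone.
3. If the new item is safe, keep it alone.
4. Keep the two smallest items seen if they fit together, and the smallest one otherwise.

Step 4 needs no discarded item, since a new pair of smallest items consists of the new item and the previous smallest one. Suppose that the algorithm has not finished. Then all items seen are smaller than \(T\).

(II-i) *A safe item \(y\) is held.* It fit neither with the smallest earlier item nor with any later item, or the algorithm would have finished. So all sizes seen lie in \(S_y\), and \(OPT\le\max\{V(y),T\}\le cy\).

(II-ii) *No safe item has arrived, and no two items fit together.* The case of a single item is trivial. Otherwise, the largest item \(y\) and the held smallest item \(a\) satisfy \(y>1/2\) and \(a\in S_y\). Thus \(OPT=y\le c\mu(y)\le ca\).

(II-iii) *No safe item has arrived, and two items are held.* Then
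\[
c|B|>2(1-T)/T\ge\max\{T,\,2(2T-1)\}.
\]
No three items seen fit together. Otherwise, when this first happened, the algorithm would have finished with the new item and the two smallest earlier ones. It remains to show that no item \(v\ge2T-1\) fits with another item.

Suppose that one does, and let \(w\) be the first other item with \(v+w\le1\). If \(w\) arrived before \(v\), the algorithm would have finished with \(v\) and its smallest item. So \(w\) arrived later. Let \(a\le v\) be the smallest item just before that arrival; it was held. If \(a\) is not the item \(v\), then \(a+v>1\) by the choice of \(w\). In that case \(v>1/2\) is unsafe, so \(v\le ca\), and hence \(a>T/(1+T)\ge2T-1\). Either way \(a\ge2T-1\) and \(a+w\le1\), so the algorithm would have finished. This is a contradiction. ∎

### 6.2 Proof of Theorem 4

Following [13], [14], we reduce to a finite game. Grouping items into classes and preferring the smallest ones in a class is a familiar device; see [7].

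Choose a rational \(\gamma>1\) with \(\gamma^2\le1+\eta\), and let \(S'=\{s\in S:s>N(1-1/\gamma)\}\). At most \(k=\lfloor\gamma/(\gamma-1)\rfloor\) items with sizes in \(S'\) fit together. Keep their sizes exact, but round their values down to numbers of the form \(N\gamma^{-i}\). This creates a constant number of value classes.

A *position* consists of the sizes in the knapsack and, for each class, the sizes of the \(k\) smallest items seen (all of them if there are fewer). There are \(|S|^{O(1)}\) positions. A position determines the rounded optimum, since an optimal set may use the smallest items of each class. It also determines the possible next positions for each arriving size.

For a threshold \(\tau\ge1\), mark the positions whose rounded ratio exceeds \(\tau\). Then repeatedly mark each position at which some arriving size leaves only marked successors. Rounded ratio \(\tau\) is achievable exactly when the initial position stays unmarked, and in that case moving to unmarked positions achieves it. Trying \(1\) and the ratios of all positions gives the least achievable \(\tau\), with a strategy, in polynomial time.

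Rounding changes each ratio by a factor of at most \(\gamma\). Hence \(\tau\le\gamma R(N,S)\), and the strategy has true ratio at most \(c=\gamma\tau\) on \(S'\). Since \(c\ge\gamma\), Lemma 1 extends it to \(S\). Thus \(R(N,S)\le c\le\gamma^2R(N,S)\le(1+\eta)R(N,S)\). ∎

## 7. Concluding Remarks

For a fixed rational \(c\), deciding whether \(R(N,S)\le c\) takes polynomial time if \(c\ge\sqrt2\), and is PSPACE-complete if \(1<c\le1.01\). The constant \(1.01\) has not been optimized, and we do not know where the complexity changes.

Our reduction uses a capacity exponential in the number of variables. The complexity for \(N\) written in unary remains open, as do the corresponding questions for randomized algorithms.
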